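# Long prescribed steps accelerate the projection and contraction method for angle-bounded variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Song and Wang replaced the self-adaptive coefficient of the projection and contraction method by a sequence $\{\beta_n\}$ fixed in advance. We ask whether such a sequence can improve the order of convergence. We consider solvable variational inequalities in Hilbert spaces whose mapping is $L$-Lipschitz continuous and $\sigma$-angle-bounded, with $L$ and $\sigma$ known. The mapping need not be affine or a gradient. We construct an unbounded sequence $\{\beta_n\}$ which, with a small constant step size and occasional anchoring, gives strong convergence to the minimum-norm solution. The least residual among the first $N$ iterations is $O(N^{-1-c/\sqrt\sigma})$, where $c>0$ is a very small absolute constant. No inertial term is used. With bounded step sizes, neither the self-adaptive coefficient nor a bounded positive sequence improves on the worst-case order $1/N$. No choice of parameters gives an exponent above $1+1/(3\sqrt\sigma)$, so the gain has the right order in $\sigma$.

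**Keywords:** variational inequality; projection and contraction method; angle-bounded mapping; long steps; Hilbert space

**Mathematics Subject Classification:** 47H05, 47J20, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to H$. We study the variational inequality problem (VIP)

$$\text{find } x^*\in C \text{ with } \langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Its solution set is $S$. We measure the accuracy of $y\in C$ by $\operatorname{res}(y)=\operatorname{dist}(0,F(y)+N_C(y))$, where $N_C$ is the normal cone.

One step of He's projection and contraction method [1] from a point $w_n$ reads

$$\begin{cases}\bar y_n=P_C(w_n-\lambda_nF(w_n)),\\ d_n=w_n-\bar y_n-\lambda_n(F(w_n)-F(\bar y_n)),\\ x_{n+1}=w_n-\beta_nd_n,\end{cases} \tag{1.2}$$

with the self-adaptive coefficient

$$\beta_n=\gamma\,\frac{\langle w_n-\bar y_n,d_n\rangle}{\|d_n\|^2},\qquad\gamma\in(0,2). \tag{1.3}$$

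The inertial variant [2] and the golden ratio variant [3] keep this formula. Xue, Song and Wang [4] dropped it. They take

$$y_n=\Big(1-\frac1{\phi_n}\Big)x_n+\frac1{\phi_n}y_{n-1},\qquad w_n=(1-\psi_n)y_n, \tag{1.4}$$

and prescribe $\{\beta_n\}$ in advance. Their algorithm is stated for $\{\beta_n\}\subset[\beta,\infty)$, but their proof of strong convergence uses $\beta_n\le1$. The choice $\beta_n=1$ in (1.2) is Tseng's step [5], and the theory of its relaxations also keeps $\beta_n$ bounded [6].

The evidence in [4] that prescribing $\beta_n$ helps is numerical. Formula (1.3) with $\gamma=1$ maximizes the standard one-step guarantee, so one might expect it to be hard to beat. This leads to our question.

*Can a sequence $\{\beta_n\}$ written down before the computation give a better order of convergence than (1.3)?*

For monotone Lipschitz mappings the optimal worst-case order of the residual is $1/N$, and anchored methods attain it [7, 8]. Better dependence on a gradient part of $F$ is possible with momentum when that part is available separately [9].

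Acceleration by step lengths alone goes back to Young [10] for symmetric linear systems. It has been established for smooth convex minimization [11–13], for the proximal gradient method [14], and for the relaxed proximal point method on convex functions [15]. Those proofs rest on inequalities between values of an objective function. Wu, Zheng, Cai and Luo [16] accelerate the extragradient method by step sizes on unconstrained biaffine problems, and ask whether this extends beyond that setting. We know of no published result of this kind for a class of nonlinear mappings that are not gradients.

We answer the question for Lipschitz mappings that are $\sigma$-angle-bounded in the sense of Brezis and Browder [17]. With an exponent $\alpha$ of order $\sigma^{-1/2}$, and parameters depending on $\sigma$ and $L$, we prove the following.

1. One prescribed schedule makes (1.2), (1.4) converge strongly to $P_S(0)$, with least residual $O(N^{-1-\alpha})$ (Theorem 3.1).
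2. If $N$ is known in advance, the last iterate has this rate without anchoring. Under a global error bound with known condition number $\kappa$, the cost per digit is $O(\kappa^{1/(1+\alpha)})$ (Theorem 3.2).
3. With bounded $\lambda_n$, the coefficient (1.3) cannot beat $1/N$. No choice of parameters gains more than $1/(3\sqrt\sigma)$ in the exponent (Section 4).

The idea of building a schedule recursively from shorter ones comes from [11–13]. Since there is no objective function here, we compare the iterates with proximal point trajectories on all time scales. Each long step is surrounded by stretches of shorter steps, graded so that the errors from the different scales are summable.

## 2. Preliminaries

**Definition 2.1.** [17, 18] Let $\sigma\ge1$. A set-valued operator $A$ is *$\sigma$-angle-bounded* if, for all $u\in Ax$, $v\in Ay$ and $\zeta\in Az$,

$$\langle u-\zeta,z-y\rangle\le\sigma\langle u-v,x-y\rangle .$$

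Equivalently,

$$\langle u-\zeta,x-y\rangle\le\sigma\langle u-v,x-y\rangle+\langle u-\zeta,x-z\rangle. \tag{2.1}$$

**Remark 2.1.** Such an operator is monotone (take $z=y$). For $\sigma=1$ the condition is 3-cyclic monotonicity, so it holds for subdifferentials of convex functions, including $N_C$. It is preserved by sums, by positive multiples, and by passing from $G$ to $M^*\circ G\circ M$ with $M$ bounded and linear. If $G$ is $a$-strongly monotone and $a'$-Lipschitz, then

$$\langle Gx-Gz,z-y\rangle\le a'\|x-z\|\|x-y\|-a\|x-z\|^2\le\frac{a'^2}{4a^2}\langle Gx-Gy,x-y\rangle .$$

Thus $\nabla f+M^*\circ G\circ M$ is angle-bounded with a constant independent of $M$ and of the smooth convex function $f$.

For fixed $\lambda>0$, put $A=\lambda(F+N_C)$ and

$$\bar y(w)=P_C(w-\lambda F(w)),\qquad e(w)=\lambda\big(F(w)-F(\bar y(w))\big),\qquad d(w)=w-\bar y(w)-e(w).$$

The next lemma views Tseng's step as an inexact proximal step, as in [19].

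**Lemma 2.1.** *Let $F$ be $L$-Lipschitz on $H$ and $\sigma$-angle-bounded on $C$, and let $\lambda L\le1/4$. Then $A$ is $\sigma$-angle-bounded, and $J=(I+A)^{-1}$ is firmly nonexpansive on $H$ with fixed point set $S$. The function $r(w)=\|w-Jw\|$ is 1-Lipschitz, and $r(Jw)\le r(w)$. Moreover $d(w)\in A\bar y(w)$ and*

$$\|e(w)\|\le\tfrac13\|d(w)\|,\qquad \lambda\operatorname{res}(\bar y(w))\le\|d(w)\|\le2r(w),\qquad\|w-d(w)-Jw\|\le2\lambda L\,r(w). \tag{2.2}$$

*Proof.* Angle-boundedness follows from Remark 2.1. The contraction $y\mapsto P_C(w-\lambda F(y))$ has a fixed point, so $J$ is defined everywhere. The stated properties of $J$ and $r$ are standard for resolvents of monotone operators.

The definition of $P_C$ gives $d\in A\bar y$, that is, $d=(I-J)(w-e)$. Hence $\|d-(w-Jw)\|\le\|e\|$. From $\|e\|\le\lambda L(\|d\|+\|e\|)$ we get $\|e\|\le\frac43\lambda L\|d\|\le\frac13\|d\|$. Therefore $\|d\|\le\frac32r(w)$ and $\|e\|\le2\lambda Lr(w)$. ∎

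**Lemma 2.2.** [20] *Let $p_j\ge0$ and $p_{j+1}\le(1-\epsilon_j)p_j+\epsilon_jq_j$, where $\epsilon_j\in(0,1)$, $\sum\epsilon_j=\infty$ and $\limsup q_j\le0$. Then $p_j\to0$.*

## 3. Main result

The following conditions are assumed throughout this section.

- **(B1)** $S\ne\emptyset$.
- **(B2)** $F$ is $L$-Lipschitz continuous on $H$.
- **(B3)** $F$ is $\sigma$-angle-bounded on $C$.

Let $k=2^{32}$ and $b=2^{39}$. Let $\delta\in(0,1/5)$ be a small absolute constant, to be fixed in the proof of Lemma 3.5. Define $\eta,n_0,\lambda,\alpha$ by

$$\eta=\Big(\frac{\delta}{16b\sigma}\Big)^{1/2},\qquad n_0=\lceil\eta^{-2}\rceil,\qquad\lambda=\frac1{n_0^2L},\qquad(3k)^{2\alpha}=1+\frac{2\eta}3. \tag{3.1}$$

Thus $\alpha$ lies between two positive absolute multiples of $\sigma^{-1/2}$.

A *word* is a finite sequence $X=(h_1,\dots,h_N)$ of positive integers. Its *length* is $N$ and its *duration* is $T(X)=\sum h_i$. Products and powers of words denote concatenation, read from left to right. Let $X_0$ consist of $n_0$ ones. For $j,\ell\ge1$ define recursively

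$$Y_{j,\ell}=X_0^{\ell k^j}X_1^{\ell k^{j-1}}\cdots X_{j-1}^{\ell k}\;X_{j-1}^{\ell k}\cdots X_1^{\ell k^{j-1}}X_0^{\ell k^j},$$

and let $X_j$ be $Y_{j,1}$ followed by the single entry $\lceil\eta T(Y_{j,1})\rceil$.

**Algorithm 3.1**

**Initialization.** Take $y_0,x_1\in H$ and $\{\phi_n\}\subset[\phi,\infty)$ with $\phi>1$. Put $a_n=1-1/\phi_{n+1}$ and $\lambda_n\equiv\lambda$. Run (1.4) and (1.2) in stages $j=1,2,\dots$, each made of the following steps.

**Step 1.** Do one iteration with $\psi_n=1/(j+1)$ and $\beta_n=1$.

**Step 2.** For each entry $h$ of $Y_{j,j^2}$ in turn, do one iteration with $\psi_n=0$ and $\beta_n=h/a_n$.

**Step 3.** Do one iteration with $\psi_n=0$ and $\beta_n=1/a_n$.

**Remark 3.1.** This is the iteration of [4], except that $\psi_n$ may vanish and no stopping test is used. We still have $\psi_n\to0$ and $\sum\psi_n=\infty$. The line search of [4], with first trial $\lambda$ and tolerance $\mu\ge\lambda L$, always returns $\lambda$. When $\psi_n=0$ and $\beta_n=h/a_n$, the iteration is simply

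$$y_{n+1}=y_n-h\,d(y_n).$$

Accordingly, the *run* of $X=(h_1,\dots,h_N)$ from $w$ is given by $w^0=w$ and $w^i=w^{i-1}-h_id(w^{i-1})$. We write $X[w]=w^N$ and

$$E(X)=\sum_ih_i^2,\qquad Q(X,w)=\sum_{i:\,h_i\ge2}h_i^2\,r(w^{i-1})^2 .$$

**Lemma 3.1.** *For every word $X$ and all $w,p\in H$,*

$$\|X[w]-J^{T(X)}p\|^2\le\|w-p\|^2+5Q(X,w)+E(X)\,r(p)^2 .$$

*Proof.* Since $r(J^tp)\le r(p)=:U$, it suffices to treat a single entry $h$. Write $d,e,\bar y$ for the values at $w$. Put $z_i=w-id$, $p_i=J^ip$ and $u_i=p_{i-1}-p_i\in Ap_i$, so that $\|u_i\|\le U$. We have

$$\|z_{i-1}-p_{i-1}\|^2=\|z_i-p_i\|^2+2\langle d-u_i,z_i-p_i\rangle+\|d-u_i\|^2 .$$

Also $\langle d-u_i,\bar y-p_i\rangle\ge0$ and $z_i-\bar y=e-(i-1)d$. By (2.2),

$$\|z_i-p_i\|^2-\|z_{i-1}-p_{i-1}\|^2\le2\big(i-\tfrac23\big)\|d\|\|d-u_i\|-\|d-u_i\|^2 .$$

If $h=1$, put $t=\|d-u_1\|$. The right side is at most $\frac23(t+U)t-t^2\le U^2$. If $h\ge2$, its sum over $i\le h$ is at most $h^2\|d\|(\|d\|+U)\le h^2(5r(w)^2+U^2)$. ∎

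For $t>0$ define

$$K_t(w)=\inf_{p\in H}\Big\{r(p)^2+\frac{\sigma\|w-p\|^2}{t^2}\Big\}.$$

Note that $t^2K_t(w)$ is nondecreasing in $t$.

The next lemma is the only place where angle-boundedness is needed beyond monotonicity. Smoothing estimates of this kind go back to Brezis [21] for subdifferentials and to Baillon and Haddad [18] for linear angle-bounded operators. We need the explicit dependence on $\sigma$ and the coefficient 1 in front of $r(p)^2$.

**Lemma 3.2.** *For all $x,p\in H$, integers $T\ge1$ and real $h\ge1$,*

$$r(J^Tx)^2\le r(p)^2+\frac4T\Big(\sigma h\,r(x)^2+\frac{\|x-p\|^2}h\Big), \tag{3.2}$$

$$r(J^Tx)^2\le2^{12}K_T(x). \tag{3.3}$$

*Proof.* Put $z_i=J^ix$, $p_i=J^ip$, $v_i=z_{i-1}-z_i\in Az_i$ and $u_i=p_{i-1}-p_i\in Ap_i$. Let $s=r(x)$, $U=r(p)$, $D=\|x-p\|$ and $\omega_T=r(J^Tx)=\|v_{T+1}\|$. The norms $\|v_i\|$ are nonincreasing and at most $s$, and $\|u_i\|\le U$.

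For integers $h,i\ge1$ consider the nonnegative numbers

$$m_h(i)=\langle v_i-v_{i+h},z_i-z_{i+h}\rangle,\qquad m_*(i)=\langle v_i-u_i,z_i-p_i\rangle .$$

Sum the identity $\|z_{i-1}-p_{i-1}\|^2-\|z_i-p_i\|^2=2m_*(i)+\|v_i-u_i\|^2$, and do the same with $z_h$ in place of $p$. This gives

$$\sum_i\big(2m_*(i)+\|v_i-u_i\|^2\big)\le D^2,\qquad\sum_im_h(i)\le\frac{h^2s^2}2. \tag{3.4}$$

Define

$$\varepsilon_h(i)=\sum_{l=i+1}^{i+h}\|v_l\|^2-\langle v_i,z_i-z_{i+h}\rangle,\qquad\Delta_h=\sum_{i\ge1}\max\{\varepsilon_h(i),0\}.$$

Then $\varepsilon_1(i)=-m_1(i)$, so $\Delta_1=0$. By (2.1) for the points $z_{i+h},z_{i+2h},z_i$,

$$\varepsilon_{2h}(i)-\varepsilon_h(i)-\varepsilon_h(i+h)=\langle v_{i+h}-v_i,z_{i+h}-z_{i+2h}\rangle\le\sigma m_h(i+h)+m_h(i).$$

Hence $\Delta_{2h}\le2\Delta_h+\sigma h^2s^2$. By induction, $\Delta_h\le\sigma h^2s^2/2$ whenever $h$ is a power of two.

Now apply (2.1) to $z_i,z_{i+h},p_i$ and use $\langle u_i,v_l\rangle\le(U^2+\|v_l\|^2)/2$. We obtain

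$$\frac12\sum_{l=i+1}^{i+h}\big(\|v_l\|^2-U^2\big)\le\varepsilon_h(i)+\sigma m_h(i)+m_*(i).$$

For a power of two $h\le T/2$, summation over $1\le i\le T+1-h$ yields

$$\tfrac12(T+1-h)\,h\,(\omega_T^2-U^2)\le\sigma h^2s^2+\tfrac12D^2 .$$

So $\omega_T^2\le U^2+(4\sigma hs^2+2D^2/h)/T$. Rounding down to a power of two proves (3.2) for real $h\in[1,T/2]$. For $h>T/2$ it follows from $\omega_T\le s$.

For (3.3), we show that $\omega_T^2\le2U^2+2^{10}\sigma D^2/T^2$ when $T$ is a power of two. By (3.4), $\omega_T\le U+D/\sqrt T$, which settles $T\le64\sigma$. If $T>32\sigma$, apply (3.2) to $J^Tx$ and $J^Tp$ with $h=T/(32\sigma)$:

$$\omega_{2T}^2\le U^2+\tfrac18\omega_T^2+128\,\sigma D^2/T^2 .$$

This carries the claim from $T$ to $2T$. Since $\omega_T$ is nonincreasing, a general $T$ costs a further factor of at most 4. ∎

Write $T_j=T(X_j)$ and $s_j=T(Y_{j,1})$, and let $N_j$ be the length of $Y_{j,1}$. Then $Y_{j,\ell}$ has duration $\ell s_j$ and length $\ell N_j$.

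**Lemma 3.3.** *For $j\ge1$,*

$$2kT_{j-1}\le s_j\le T_j\le(1+2\eta)s_j\le4kT_{j-1}, \tag{3.5}$$

$$N_j\le n_0(3k)^j,\qquad s_j\ge\tfrac12n_0(3k)^{j(1+2\alpha)}. \tag{3.6}$$

*Proof.* We have $s_1=N_1=2kn_0$ and

$$s_{j+1}=ks_j+2kT_j,\qquad N_{j+1}=kN_j+2k(N_j+1).$$

Since $\eta n_0\ge1$, we also have $(1+\eta)s_j\le T_j\le(1+2\eta)s_j$. These relations give (3.5). They also give $N_{j+1}+1\le3k(N_j+1)$ and $s_{j+1}\ge(3k+2k\eta)s_j$. As $3k+2k\eta=(3k)^{1+2\alpha}\le4k$, (3.6) follows. ∎

Thus duration grows faster than length. It remains to show that the long steps do not spoil the estimate (3.3).

**Definition 3.1.** A word $X$ of duration $\tau$ is *regular* if, for every $w\in H$:

- **(R1)** $\sigma E(X)\le\delta\tau^2$ and $\sigma Q(X,w)\le\delta\tau^2K_\tau(w)$;
- **(R2)** some $q\in H$ satisfies $r(q)^2\le bK_\tau(w)$ and $\sigma\|X[w]-q\|^2\le\delta\tau^2K_\tau(w)$.

**Lemma 3.4.** *For every $w$ we have $r(X_0[w])^2\le2^{13}K_{n_0}(w)$. The word $X_0$ is regular.*

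*Proof.* Let $\epsilon_i=\|w^i-J^iw\|$ along the run. By (2.2),

$$\epsilon_{i+1}\le\epsilon_i+2n_0^{-2}(r(w)+\epsilon_i).$$

Hence $\epsilon_{n_0}\le(\exp(2/n_0)-1)r(w)\le4r(w)/n_0$. Since $r(w)\le r(p)+\|w-p\|$ for all $p$, we have $(r(w)/n_0)^2\le2K_{n_0}(w)$. With (3.3) this gives

$$r(X_0[w])\le(64+4\sqrt2)\,K_{n_0}(w)^{1/2}.$$

This proves the first claim, and (R2) holds with $q=X_0[w]$. Property (R1) holds because $Q(X_0,w)=0$ and $E(X_0)=n_0\ge\sigma/\delta$. ∎

**Lemma 3.5.** *If the absolute constant $\delta$ is small enough, the following holds. Suppose that $X_0,\dots,X_{j-1}$ are regular. Let $Y=Y_{j,\ell}$ and $T=T(Y)$. Then, for all $w\in H$,*

$$r(Y[w])^2\le2^{38}K_T(w),\qquad\sigma Q(Y,w)\le\frac\delta{2\ell}T^2K_T(w). \tag{3.7}$$

*Proof.* In this proof the constants in $O(\cdot)$ depend only on the numbers $k$ and $b$. In particular they do not depend on $\delta,\sigma,j,\ell$.

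Write $Y=Z_1\cdots Z_m$, where each *block* $Z_i$ is some $X_c$ with $c<j$. Call $c$ its *level*. Put $\tau_i=T(Z_i)$, $t_0=0$ and $t_i=\tau_1+\dots+\tau_i$. By (3.5), the durations of neighbouring blocks differ by a factor of at most $4k$.

On each side of a block of level $c\ge1$ there is a full stretch of blocks of level $c-1$, of total duration

$$\ell k^{j-c+1}T_{c-1}\ge\tfrac14\ell k^{j-c}T_c. \tag{3.8}$$

There are $2\ell k^{j-c}$ blocks of level $c$. Hence the blocks of positive level satisfy

$$\tau_i\le\frac4k\,t_{i-1},\qquad\sum_{\text{level}\ge1}\frac{\tau_i^2}{t_i^2}\le\sum_{c<j}\frac{32k^{c-j}}\ell\le\frac{64}{k\ell}. \tag{3.9}$$

Fix $p\in H$ and put $B(t)=r(p)^2+\sigma\|w-p\|^2/t^2$. Then $B$ is nonincreasing and $t^2B(t)$ is nondecreasing. Let $\xi_0=w$ and $\xi_i=Z_i[\xi_{i-1}]$. We prove by induction that

$$V_i:=K_{\tau_i}(\xi_{i-1})\le2^{25}B(t_i),\qquad1\le i\le m. \tag{3.10}$$

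This is clear for $i=1$. Suppose it holds for all indices up to $l$. Blocks of level 0 contribute nothing to $Q$, so (R1) and (3.9) give

$$\sigma Q(Z_1\cdots Z_l,w)\le2^{25}\delta\,\frac{64}{k\ell}\,t_l^2B(t_l)=\frac\delta{2\ell}t_l^2B(t_l). \tag{3.11}$$

Also $\sigma E(Z_1\cdots Z_l)\le\delta t_l^2$. By Lemma 3.1,

$$\sigma\|\xi_l-J^{t_l}p\|^2\le2t_l^2B(t_l). \tag{3.12}$$

Now assume (3.10) for all indices below $i$, and put $t=t_{i-1}$.

**Case 1:** $t\le8\tau_i$. Test $K_{\tau_i}$ with the point $J^tp$. By (3.12),

$$V_i\le r(p)^2+2t_i^2B(t_i)/\tau_i^2\le163B(t_i).$$

**Case 2:** $t>8\tau_i$. Every earlier block then has duration at most $t/8$. For level 0 this follows from $T_0\le\tau_i$, and for positive levels from (3.9).

*Choice of scales.* Put $g_l=t-t_l$. We select indices $l_0>l_1>\dots>l_M$ and write $\rho_\nu=g_{l_\nu}$. Start with $l_0=i-1$ and $l_1=i-2$, so that $\rho_0=0$ and $\rho_1=\tau_{i-1}$. For $\nu\ge1$, if $\rho_\nu<t/8$, let $l_{\nu+1}$ be the largest $l$ with $g_l\ge2\rho_\nu$. Otherwise stop and set $M=\nu$. Then $t/8\le\rho_M\le3t/8$.

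In particular $l_M\ge1$, and $t_l\ge t_i/3$ for $l\ge l_M$. The induction hypothesis gives

$$V_l\le V:=9\cdot2^{25}B(t_i),\qquad l_M\le l\le i-1. \tag{3.13}$$

For $1\le\nu\le M$ put

$$\theta_\nu=\rho_\nu-\rho_{\nu-1}\ge\rho_\nu/2,\qquad\pi_\nu=\max\{\tau_l:l_\nu\le l\le i-1\}.$$

For $1\le l\le i-2$ we have $\tau_l\le4k\tau_{l+1}\le4kg_l$. Together with the choice of $l_{\nu+1}$, this gives

$$\pi_\nu\le4k\rho_\nu,\qquad\rho_{\nu+1}\le10k\rho_\nu\quad(1\le\nu<M),\qquad\rho_1\le4k\tau_i. \tag{3.14}$$

We claim that

$$\sum_{\nu=1}^M(\pi_\nu/\rho_\nu)^{1/2}=O(1). \tag{3.15}$$

Group the indices $\nu$ by the level $c$ for which $\pi_\nu=T_c$. Since $\rho_\nu$ at least doubles at each step, each group sums to at most four times its largest term. Let $c'$ be the level of $Z_{i-1}$, so that $c\ge c'$. The groups $c=c'$ and $c=c'+1$ contribute $O(1)$ by (3.14).

If $c\ge c'+2$, the whole descending stretch of level $c-1$ lies between a block of level $c$ and $Z_{i-1}$. Then (3.8) gives $\pi_\nu/\rho_\nu\le4k^{c-j}$. The square roots of these bounds are summable over $c<j$, which proves (3.15).

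*A chain of proximal trajectories.* For $1\le\nu\le M$, property (R2) of $Z_{l_\nu}$ and (3.13) give a point $q_\nu$ with

$$r(q_\nu)^2\le bV,\qquad\sigma\|\xi_{l_\nu}-q_\nu\|^2\le\delta\pi_\nu^2V. \tag{3.16}$$

Let $q_\nu'=J^{\theta_\nu}q_\nu$. The word $Z_{l_\nu+1}\cdots Z_{l_{\nu-1}}$ has duration $\theta_\nu$, and the squared durations of its blocks sum to at most $\pi_\nu\rho_\nu$. By Lemma 3.1, (R1) and (3.14),

$$\sigma\|\xi_{l_{\nu-1}}-q_\nu'\|^2\le\delta\pi_\nu^2V+(5+b)\delta\pi_\nu\rho_\nu V=O(\delta\pi_\nu\rho_\nu V). \tag{3.17}$$

For $1\le\nu<M$, (3.16) and (3.17) therefore give

$$\sigma\|q_\nu-q'_{\nu+1}\|^2=O(\delta\pi_{\nu+1}\rho_{\nu+1}V).$$

Apply (3.2) to the points $q_\nu$ and $q'_{\nu+1}$, with $\theta_\nu$ iterations and

$$h=(\delta\pi_{\nu+1}\rho_{\nu+1})^{1/2}/\sigma\ \ge\ \sqrt\delta\,n_0/\sigma\ \ge\ 1 .$$

Since $\theta_\nu\ge\rho_{\nu+1}/(20k)$, the result is

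$$r(q'_\nu)^2\le r(q'_{\nu+1})^2+O\big(\sqrt\delta\,V(\pi_{\nu+1}/\rho_{\nu+1})^{1/2}\big).$$

Summing over $\nu$ and using (3.15), we get

$$r(q_1')^2\le r(q'_M)^2+O(\sqrt\delta\,V). \tag{3.18}$$

*The two ends of the chain.* Apply (3.3) to $q_M$, testing $K_{\theta_M}$ with $J^{t_{l_M}}p$. We have $\theta_M\ge t/16$ and $B(t)\le2B(t_i)$. By (3.12) and (3.16),

$$r(q'_M)^2\le2^{12}\big[r(p)^2+256\,(4B(t)+2\delta V)\big]\le2^{24}B(t_i)+O(\delta V).$$

At the other end, (3.17) with $\nu=1$ and (3.14) give

$$V_i\le r(q_1')^2+\sigma\|\xi_{i-1}-q_1'\|^2/\tau_i^2\le r(q'_1)^2+O(\delta V).$$

Combining these two estimates with (3.18) and the definition of $V$, we obtain

$$V_i\le\big(2^{24}+O(\sqrt\delta)\big)B(t_i).$$

Fix $\delta$ so small that this $O(\sqrt\delta)$ term is at most $2^{24}$. The induction for (3.10) is then complete.

The last block of $Y$ is $X_0$, so Lemma 3.4 gives $r(Y[w])^2\le2^{13}V_m\le2^{38}B(T)$. Taking the infimum over $p$ here and in (3.11) with $l=m$ proves (3.7). ∎

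From now on $\delta$ is fixed, and all constants in $O(\cdot)$ are absolute. By (3.1), $\sigma\le n_0=O(\sigma)$, $n_0^\alpha=O(1)$ and $1/\lambda=O(\sigma^2L)$.

**Lemma 3.6.** *Every $X_j$ is regular. For all $j,\ell\ge1$, $w\in H$ and $z\in S$, the run $\{w^i\}$ of $Y_{j,\ell}$ from $w$ satisfies*

$$\|w^i-z\|^2\le\Big(1+\frac1\ell\Big)\|w-z\|^2\ \ \forall i,\qquad r(Y_{j,\ell}[w])\le\frac{2^{19}\sqrt\sigma\,\|w-z\|}{\ell s_j}. \tag{3.19}$$

*Proof.* The word $X_0$ is regular by Lemma 3.4. Suppose that $X_0,\dots,X_{j-1}$ are regular. Put $q=Y_{j,1}[w]$ and $K=K_{T_j}(w)$. Since $T_j^2\le2s_j^2$, (3.7) gives $r(q)^2\le bK$.

The last entry $h$ of $X_j$ is at most $2\eta T_j$, so $\sigma h^2\le\delta T_j^2/(4b)$. Using (3.5), (3.7) and (2.2), we find

$$\begin{aligned}\sigma E(X_j)&\le\delta T_{j-1}s_j+\sigma h^2\le\delta T_j^2,\\ \sigma Q(X_j,w)&\le\tfrac12\delta T_j^2K+\sigma h^2r(q)^2\le\delta T_j^2K,\\ \sigma\|X_j[w]-q\|^2&\le4\sigma h^2r(q)^2\le\delta T_j^2K .\end{aligned}$$

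Thus $X_j$ is regular, and (3.7) holds for all $j$ and $\ell$.

For $z\in S$ we have $T^2K_T(w)\le\sigma\|w-z\|^2$. So (3.7) gives the second part of (3.19), and also $Q(Y_{j,\ell},w)\le\delta\|w-z\|^2/(2\ell)$. The first part follows from Lemma 3.1 with $p=z$, applied to the initial segments of $Y_{j,\ell}$. ∎

**Theorem 3.1.** *Assume (B1)–(B3), and let $\alpha$ be given by (3.1). Put $x^*=P_S(0)$ and $R=\max\{\|y_1-x^*\|,\|x^*\|\}$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to $x^*$. Moreover, with an absolute implied constant,*

$$\min_{n\le N}\operatorname{res}(\bar y_n)=O\Big(\frac{\sigma^3LR}{N^{1+\alpha}}\Big)\qquad\text{for all }N\ge1 .$$

*Proof.* Let $u_j$ and $u_j^+$ be the values of $y_n$ just before and just after Step 1 of stage $j$. Let $a,\psi$ be the parameters of that step. Put $\hat u_j=(1-\psi)u_j$ and $\epsilon_j=a\psi\ge(1-1/\phi)/(j+1)$. Then

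$$u_j^+=(1-a)u_j+a(\hat u_j-d(\hat u_j)).$$

Lemma 3.1 gives $\|\hat u_j-d(\hat u_j)-x^*\|\le\|\hat u_j-x^*\|$. By convexity,

$$\|u_j^+-x^*\|\le(1-\epsilon_j)\|u_j-x^*\|+\epsilon_j\|x^*\|, \tag{3.20}$$

$$\|u_j^+-x^*\|^2\le(1-\epsilon_j)\|u_j-x^*\|^2+2\epsilon_j\langle-x^*,\hat u_j-x^*\rangle. \tag{3.21}$$

By (3.19) and Lemma 3.1, every later iterate of the stage, including $u_{j+1}$, satisfies

$$\|y_n-x^*\|^2\le(1+j^{-2})\|u_j^+-x^*\|^2. \tag{3.22}$$

Since $\prod_j(1+j^{-2})<4$, (3.20) and (3.22) show that $\|y_n-x^*\|\le2R$ for all $n$.

For $j\ge1$, let $n_j$ be the index of the iteration in Step 3 of stage $j$. By (3.19),

$$r(y_{n_j})\le2^{20}\sqrt\sigma R/(j^2s_j). \tag{3.23}$$

Hence $r(u_{j+1})\le3r(y_{n_j})\to0$. By the demiclosedness principle for $J$, every weak cluster point of $\{u_j\}$ lies in $S$. Since $x^*=P_S(0)$ and $\hat u_j-u_j\to0$, it follows that $\limsup_j\langle-x^*,\hat u_j-x^*\rangle\le0$. By (3.21) and (3.22),

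$$\|u_{j+1}-x^*\|^2\le(1-\epsilon_j)\|u_j-x^*\|^2+2\epsilon_j\langle-x^*,\hat u_j-x^*\rangle+4R^2j^{-2}.$$

As $j^{-2}=o(\epsilon_j)$, Lemma 2.2 gives $u_j\to x^*$. Then $y_n\to x^*$ by (3.20) and (3.22). Also $x_{n+1}=y_n+(y_{n+1}-y_n)/a_n\to x^*$.

For the rate, let $n_j\le N<n_{j+1}$ with $j\ge1$. By (3.6), $N=O(j^2n_0(3k)^j)$. Since $j^2\le(3k)^j$ and $n_0^\alpha=O(1)$,

$$N^{1+\alpha}=O\big(j^2n_0(3k)^{j(1+2\alpha)}\big)=O(j^2s_j).$$

By (2.2) and (3.23), $\operatorname{res}(\bar y_{n_j})=O(\sigma^{5/2}LRN^{-1-\alpha})$. Finally, if $N<n_1$, then $N^{1+\alpha}=O(\sigma)$, and the bound follows from $\operatorname{res}(\bar y_1)\le2R/\lambda$. ∎

The anchor serves only to select the solution. The acceleration comes from $\{\beta_n\}$ alone, as the next theorem shows.

**Theorem 3.2.** *Assume (B1)–(B3). Consider (1.2), (1.4) with $\phi_n>1$, $\psi_n\equiv0$, $\lambda_n\equiv\lambda$ and $\beta_n=h_n/a_n$. Put $D=\operatorname{dist}(y_1,S)$.*

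*(i) For each $N$ there are positive integers $h_1,\dots,h_{N-1}$, depending only on $N$ and $\sigma$, such that $\operatorname{res}(\bar y_N)=O(\sigma^3LDN^{-1-\alpha})$.*

*(ii) Suppose that $\operatorname{dist}(y,S)\le(\kappa/L)\operatorname{res}(y)$ for all $y\in C$, where $\kappa\ge1$. This holds, for instance, if $F$ is $(L/\kappa)$-strongly monotone on $C$. Then there is a periodic sequence $\{h_n\}$, depending only on $\kappa$ and $\sigma$, for which $y_n$ converges to some $\bar x\in S$. For $0<\varepsilon\le1/2$, we have $\|y_n-\bar x\|\le\varepsilon D$ after $O(\sigma^3\kappa^{1/(1+\alpha)}\log(1/\varepsilon))$ iterations.*

*Proof.* (i) By Lemma 3.1, entries equal to 1 do not increase the distance to $S$. If $N-1<3kn_0$, use only such entries. Then $\operatorname{res}(\bar y_N)\le2D/\lambda$ and $N^{1+\alpha}=O(\sigma)$.

Otherwise take the largest $j$ with $n_0(3k)^j\le N-1$. Use $N-1-N_j$ ones followed by $Y_{j,1}$. By (3.6), $N^{1+\alpha}=O(s_j)$, and the claim follows from (3.19) and (2.2).

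(ii) Since $\operatorname{res}(Jw)\le r(w)/\lambda$, the error bound gives $\operatorname{dist}(w,S)\le(1+\kappa n_0^2)r(w)$ for all $w\in H$. By (3.19) and (3.6), there is an absolute constant $c_1\ge1$ with

$$\operatorname{dist}(Y_{j,1}[w],S)\le c_1\sigma^{3/2}\kappa\,(3k)^{-j(1+\alpha)}\operatorname{dist}(w,S).$$

Take the least $j$ for which the factor on the right is at most $1/2$, and repeat $Y_{j,1}$. The period is $N_j\le n_0(3k)^j=O(\sigma^3\kappa^{1/(1+\alpha)})$.

After $i$ periods the distance to $S$ is at most $2^{-i}D$. By (3.19), the next period stays within $3\cdot2^{-i}D$ of its starting point. Hence $\{y_n\}$ converges to some $\bar x\in S$, and $\|y_n-\bar x\|=O(2^{-i}D)$ after $i$ periods. ∎

## 4. Examples

The constants in (3.1) are far too large for a meaningful numerical test. We instead compare the methods on three examples that can be analysed exactly. In each, $C=H$, $y_0=x_1=0$, $N\ge1$ is given, and there is a solution of norm 1.

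**Example 4.1** (the self-adaptive coefficient and bounded sequences). Let $\Lambda\ge3$, $H=\mathbb R$ and $F(x)=\epsilon(x-1)$ with $\epsilon=L/(4\Lambda^2N)$. Conditions (B1)–(B3) hold with $\sigma=1$. Suppose that $0<\lambda_n\le\Lambda/L$, $\psi_n\in[0,1)$ and $\phi_n\in(1,\infty]$, where $\phi_n=\infty$ means no averaging.

Let $0\le\beta_n\le\Lambda$. This includes (1.3), which here equals $\gamma/(1-\lambda_n\epsilon)\le3$. We have

$$x_{n+1}=w_n+\beta_n\lambda_n\epsilon(1-\lambda_n\epsilon)(1-w_n).$$

By induction, $0\le y_n\le(n-1)/(4N)$ for $n\le N$. Thus $\bar y_n\le1/2$, and

$$\min_{n\le N}\operatorname{res}(\bar y_n)\ge\frac L{8\Lambda^2N}.$$

**Example 4.2** (the gain cannot exceed order $\sigma^{-1/2}$). We use the classical polynomial method for lower bounds [22], together with a Markov inequality of Szegő's type [23], whose short proof we include. Define $\theta\in[\pi/3,\pi/2)$ by $\cos\theta=1/(2\sqrt\sigma)$, and put

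$$\Sigma=\{\rho e^{\mathrm it}:0\le\rho\le1,\ |t|\le\theta\},\qquad\chi=2-\frac{2\theta}\pi\le1+\frac1{3\sqrt\sigma}.$$

Let $P$ be a polynomial of degree at most $n$, where $n\ge2$, with $|P|\le1$ on $\Sigma$. Bernstein's growth estimate for $[0,1]$ gives $|P|\le6^n$ on the unit disc. The function $\log|P(-\zeta^\chi)|$ is subharmonic on the half-disc $|\zeta|<1$, $\operatorname{Re}\zeta>0$. It is at most $0$ on the diameter and at most $n\log6$ on the arc.

The harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan\zeta$, which is at most $2|\zeta|$ for $|\zeta|\le1/2$. Hence $|P|\le36$ on the circle $|z|=n^{-\chi}$. By Cauchy's estimate, $|P'(0)|\le36n^\chi$.

Take $n=2N$. The Hahn–Banach and Riesz theorems give a probability measure $\omega$ on $\Sigma$ such that

$$|P'(0)|\le36(2N)^\chi\|P\|_{L^1(\omega)}\le36(2N)^\chi\|P\|_{L^2(\omega)}\qquad\text{whenever }\deg P\le2N .$$

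Let $H=L^2(\omega;\mathbb C)$, viewed as a real space, and let $F(x)(z)=Lz(x(z)-1)$. For $z\in\Sigma\setminus\{0\}$ and $u,v\in\mathbb C$,

$$\operatorname{Re}\big(zu\,\overline{(v-u)}\big)\le\frac{|z|^2|v|^2}{4\operatorname{Re}z}\le\sigma\operatorname{Re}z\,|v|^2 ,$$

so (B1)–(B3) hold.

Whatever real parameters are used in (1.2), (1.4), adaptive or not, $\bar y_n$ is a polynomial in $z$ of degree at most $2n-1$ that vanishes at $0$. So $F(\bar y_n)$ is a polynomial of degree at most $2n$ with derivative $-L$ at $0$. Therefore

$$\min_{n\le N}\operatorname{res}(\bar y_n)\ge\frac L{36\,(2N)^{1+1/(3\sqrt\sigma)}} .$$

**Example 4.3** (monotonicity cannot replace (B3) in Theorem 3.2(i)). Let $H=\mathbb C$ and $F(x)=\mathrm i\epsilon(x-1)$ with $\epsilon=L/\sqrt{2N}$. This mapping is monotone and $L$-Lipschitz. Suppose that $\psi_n\equiv0$ and $0<\lambda_n\le1/L$. With $t=\lambda_n\epsilon$ and any real $h=a_n\beta_n$,

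$$\frac{|y_{n+1}-1|^2}{|y_n-1|^2}=(1-ht^2)^2+h^2t^2\ge1-t^2\ge1-\frac1{2N}.$$

Since $|\bar y_n-1|\ge|y_n-1|$, every choice of $\{\beta_n\}$ gives $\min_{n\le N}\operatorname{res}(\bar y_n)\ge L/(2\sqrt N)$.

## 5. Conclusions

Prescribing $\{\beta_n\}$ can improve the order of the projection and contraction method, provided that the sequence may be unbounded. For solvable VIPs with an $L$-Lipschitz, $\sigma$-angle-bounded mapping, the best worst-case exponent attainable by prescribed parameters is $1+\Theta(\sigma^{-1/2})$. With bounded step sizes, the self-adaptive coefficient has exponent at most 1.

Our schedule needs upper bounds for $L$ and $\sigma$, and its constants make it a theoretical construction. Theorem 3.1 bounds the residual at the ends of the stages, not at every iteration. We have not determined the exact exponent for a fixed $\sigma$.
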